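# Implicit Regularization Without Early Stopping: All-Time Guarantees for Overparameterized Asymmetric Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorized gradient descent from small random initialization is known to pass close to the low-rank matrix that generated the measurements. When the factors have more parameters than there are measurements, existing guarantees concern one iterate or a finite window. We analyze the whole trajectory for rectangular matrices and arbitrary width. Under a restricted isometry property of order $2r+1$, and for every sufficiently small initialization scale $\alpha$, the error falls to $\alpha^{2-\theta}$ and never exceeds this level again. Here $\theta>0$ is arbitrarily small. The iterates converge to a global minimizer, with a step size that need not depend on $\alpha$. For wide factors and Gaussian measurements, a polynomially small $\alpha$ suffices and the loss decays linearly. The exponent $2$ cannot be increased, and a counterexample shows that the admissible $\alpha$ must in general depend on the measurement operator.

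## 1 Introduction

An overparameterized model can fit its training data in many ways, and the training algorithm decides which fit is returned. Matrix sensing is a standard setting in which to study this selection. One observes a few linear measurements of a matrix $X$ of rank $r$ and fits a product $VW^T$ whose inner dimension $k$ may far exceed $r$.

Soltanolkotabi, Stöger and Xie [15] proved that gradient descent from a random initialization of scale $\alpha$ produces one iterate with error $O(\alpha^{3/5})$. Their theorem does not say what happens afterwards. The reason is shared by the other analyses of this problem: the superfluous part of the factors is bounded by a slowly growing exponential, which eventually becomes useless. Monotonicity of the loss does not help, since for large $k$ the loss also vanishes far from $X$. These results therefore leave open how well the model obtained by *training to convergence* generalizes.

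We answer this question in three parts.

1. For every width and every operator with a small enough isometry constant, the error stays below $\alpha^{2-\theta}$ forever once $\alpha$ is small enough, and the loss tends to zero.
2. For wide factors and Gaussian measurements, this holds with an explicit polynomial bound on $\alpha$ and a linear rate.
3. The first statement cannot be made uniform over operators. For arbitrarily small $\alpha$ there are nearly isometric operators for which, with probability bounded below, gradient descent first recovers $X$ and then loses it completely.

We also give a short new analysis of the initial part of training. It weakens the requirements of [15] and of Wind [18] on both the isometry constant and the step size.

## 2 Problem formulation

Let $X\in\mathbb R^{n_1\times n_2}$ have rank $r$, and set $n=n_1+n_2$. We observe $y=\mathcal A(X)\in\mathbb R^m$, where $[\mathcal A(B)]_i=\langle A_i,B\rangle$. For $k\ge r$ we minimize
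$$\mathcal L(V,W)=\tfrac12|y-\mathcal A(VW^T)|^2,\qquad V\in\mathbb R^{n_1\times k},\quad W\in\mathbb R^{n_2\times k}.$$
With $E_t=X-V_tW_t^T$ and $R_t=\mathcal A^*\mathcal A(E_t)$, gradient descent reads
$$V_{t+1}=V_t+\mu R_tW_t,\qquad W_{t+1}=W_t+\mu R_t^TV_t .$$
The entries of $V_0/\alpha$ and $W_0/\alpha$ are independent standard Gaussians.

We normalize $\|X\|=1$. The general case follows by replacing $(X,\alpha,\mu)$ with $(X/\|X\|,\ \alpha/\sqrt{\|X\|},\ \mu\|X\|)$.

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean norm of a vector, or of a pair of matrices, is $|\cdot|$. Singular values are ordered decreasingly, and $X=P\Sigma Q^T$ is a compact singular value decomposition. We put
$$\ell=\ln(1/\alpha),\qquad \mathcal L_t=\mathcal L(V_t,W_t),\qquad e_t=\sqrt{2\mathcal L_t},\qquad g_t=|\nabla\mathcal L(V_t,W_t)| .$$
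Unless stated otherwise, $c$ and $C$ are positive absolute constants. We drop the index $t$ when it is clear.

## 3 Main results

**Definition 3.1.** The condition number of $X$ is $\kappa=\|X\|/\sigma_r(X)$.

**Definition 3.2.** The operator $\mathcal A$ has the restricted isometry property (RIP) of order $s$ with constant $\delta$ if $\big||\mathcal A(B)|^2-\|B\|_F^2\big|\le\delta\|B\|_F^2$ whenever $\operatorname{rank}B\le s$.

Note that $1\le\|X\|_F^2\le r$.

**Theorem 3.3 (all widths).** Let $k\ge r$, $0<\theta\le1/10$ and $0<\varepsilon<1$. Let $\mathcal A$ have the RIP of order $2r+1$ with constant $\delta$, and suppose that
$$\delta\le\frac{c\,\theta}{\kappa\|X\|_F\sqrt{\ln(\kappa/\theta)}},\qquad \mu\le\frac{c\,\theta}{\kappa\min\{\|X\|_F^2,\ \ell\}},\tag{1}$$
$$\alpha\le\Big(\frac{\theta\varepsilon}{\kappa(n+k)}\Big)^{C/\theta}\Big(\frac{\varepsilon(\sqrt k-\sqrt{r-1})}{C\sqrt{n+k}}\Big)^{C\kappa}.\tag{2}$$
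Set $T=\lceil6200\,\kappa\ell/\mu\rceil$. With probability at least $1-(C\varepsilon)^{k-r+1}-Ce^{-ck}$, the following hold.

(a) For all $t$ with $T\le t\le T+\alpha^{\theta-3}/\mu$,
$$\|V_tW_t^T-X\|_F\le\alpha^{2-\theta}.\tag{3}$$

(b) If also $\alpha\le\alpha_0$, where $\alpha_0>0$ depends only on $\mathcal A$, $X$ and $k$, then (3) holds for **all** $t\ge T$. Moreover, $(V_t,W_t)$ converges to a point at which $\mathcal L=0$.

**Theorem 3.4 (explicit bounds for wide factors).** Let $k\ge n$, and let $\theta,\varepsilon,\mathcal A,\mu,T$ be as above, with (1) in force. Let $j=\lceil10^8\kappa r/\theta\rceil$, and suppose that for some $\beta\in(0,1]$,
$$\sigma_j(\mathcal A^*(z))\ge\beta|z|\qquad\text{for all }z\in\mathbb R^m.\tag{4}$$
In place of (2), assume only that $\alpha\le\big(\theta\varepsilon\beta/(\kappa(n+k))\big)^{C/\theta}$. Then, with probability at least $1-(C\varepsilon)^{k-n+1}-Ce^{-ck}$, the iterates converge, and for all $t\ge T$ they satisfy (3) and
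$$\mathcal L_t\le(1-\mu\alpha^{2+\theta})^{t-T}\mathcal L_T .$$
If the $A_i$ have independent $\mathcal N(0,1/m)$ entries and
$$C\theta^{-2}\kappa^2\ln(\kappa/\theta)\,r^2n\le m\le n_1n_2/4,$$
then both hypotheses on $\mathcal A$ hold with $\beta=1/(500m)$, with probability at least $1-Ce^{-cn}$.

**Theorem 3.5 (no uniform threshold).** For every $\delta>0$ there are dimensions $n_1,n_2,k$, a matrix $X$ of rank one and norm one, and $p_0>0$ with the following property. For every $\mu\in(0,c]$ and every sufficiently small $\alpha$, there is an operator with the RIP of order $3$ and constant $\delta$ such that, with probability at least $p_0$,
$$\|V_TW_T^T-X\|_F\le\alpha^{1.9}\qquad\text{but}\qquad\|V_tW_t^T-X\|_F>1\ \text{ for some }t>T.$$

The table compares Theorem 3.3 with the closest results. It omits constants and treats $\theta$ as fixed.

| | Width | RIP constant | Step size | Error | Iterations covered |
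|---|---|---|---|---|---|
| [15] | $k\ge r$ | $\frac1{\kappa^3\sqrt r}$ | $\frac1{\kappa^5\ell}$ | $\alpha^{3/5}$ | one |
| [18] | $k\gtrsim n$ | $\frac1{\kappa^2\sqrt r}$ | $\frac1{\kappa^3\ell}$ | $\alpha^{2-\theta}$ | one |
| Theorem 3.3 | $k\ge r$ | $\frac1{\kappa\sqrt{r\ln 2\kappa}}$ | $\frac1{\kappa\min\{r,\ell\}}$ | $\alpha^{2-\theta}$ | all $t\ge T$ if $\alpha\le\alpha_0$ |

**Step size and order of limits:** The choice $\mu=c\theta/(\kappa r)$ is admissible for every $\alpha$. Our proof is deterministic given condition (6) below. For almost every draw of $(V_0/\alpha,W_0/\alpha)$, that condition holds for all small $\alpha$. Hence, at a fixed step size,
$$\lim_{\alpha\to0}\ \lim_{t\to\infty}V_tW_t^T=X\qquad\text{almost surely, with error at most }\alpha^{2-\theta}.$$
Theorem 3.5 shows that this convergence is not uniform over RIP operators. Our proof gives no explicit value for $\alpha_0$.

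**Reconstruction error:** No exponent larger than $2$ is possible in (3), even when $\delta=0$. See Appendix F.2.

**Exact recovery:** Let $\mathcal A$ be Gaussian, $k\le\min\{n_1,n_2\}$ and $m>k(n-k)$. Then $X$ is almost surely the only matrix of rank at most $k$ that fits the data (cf. [6]). Indeed, the pairs $(\mathcal A,B)$ with $B\ne X$, $\operatorname{rank}B\le k$ and $\mathcal A(B-X)=0$ form a semialgebraic set of dimension $mn_1n_2-m+k(n-k)<mn_1n_2$. Under the hypotheses of Theorem 3.3(b), the products $V_tW_t^T$ then converge to $X$ exactly.

**Sample complexity:** For fixed $\theta$, it suffices to take $m\gtrsim\kappa^2\ln(2\kappa)r^2n$ Gaussian measurements, compared with $\kappa^6r^2n$ in [15] and $\kappa^4r^2n$ in [18]. We do not improve the dependence on $r$.

## 4 Related work

**Small initialization:** Gunasekar et al. [8] asked which interpolant is selected when training is run to convergence and the initialization then tends to zero. For positive semidefinite sensing, Li, Ma and Zhang [10] proved recovery during a window of length proportional to $\alpha^{-1/2}/\mu$. Stöger and Soltanolkotabi [16] treated arbitrary width, and [15] extended their result to rectangular matrices. We borrow the symmetrization and the division into phases from [15, 16].

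Wind [18] sharpened [15] for wide factors and also allows perturbations, which we do not consider. His proof uses a semidefinite bound on the nuisance directions, closely related to our Lemma 5.3. With spectral initialization and $k=r$, a sample size linear in $r$ suffices in the positive semidefinite case [17].

**Exact convergence:** Xiong, Ding and Du [19] prove convergence to $X$ for $k>r$. They assume the RIP of order $2k+1$, corresponding to about $nk^2r$ Gaussian measurements, and a step size of order $\alpha^4$. The gradient inequalities for sensing in [7] assume a lower isometry bound of order $k+r$. Both hypotheses exclude all interpolants other than $X$. Local rates with an added balancing penalty appear in [4].

**Balancing:** Gradient flow conserves $V^TV-W^TW$ [5]. Its drift under gradient descent can be bounded through the decrease of the loss, as in [12]. The use of imbalance to obtain linear convergence is taken from [11, 19].

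**Stability of minimizers:** The Łojasiewicz inequality implies that minimizers of analytic functions are stable under descent methods [1]. Combined with an early-stopping result, this gives an all-time bound with an unspecified, operator-dependent power of $\alpha$. Theorem 3.3(b) shows that no power is lost. For this we use curve selection in the manner of [9]. The escape along a hyperbola in Theorem 3.5 is inspired by the matrix completion example of Razin and Cohen [13], which does not satisfy the RIP.

## 5 Proof of the main results

### 5.1 Outline of the proof

The trajectory passes through four phases: alignment, growth of the signal, local convergence, and an infinitely long final phase. Up to time $T$ we track a semidefinite upper bound on the iterate and one indefinite quadratic form. After time $T$ we track the distance to a fixed factorization of $X$, and show that gradient steps barely increase it.

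Throughout, set
$$\sigma=1/\kappa,\qquad\lambda=10^{-7}\theta\sigma,\qquad\eta=7\delta\|X\|_F,\qquad b=\alpha^{-\theta/100},\qquad\rho=b^2\alpha .$$
Then $e^{5\mu\lambda T}\le b$ and $\alpha\le b^{-1000}$. By the choice of the constants in the theorems, each of
$$\delta,\qquad\frac{\eta\sqrt{\ln(1/\lambda)}}{\lambda},\qquad\frac{\mu\min\{\|X\|_F^2,\ell\}}{\lambda},\qquad\frac{\kappa(n+k)}{\theta\varepsilon b}\tag{5}$$
is smaller than any absolute constant we need. In particular, $\mu/\lambda$ is small and $\lambda\ge1/b$.

### 5.2 Symmetrization

Let $\operatorname{sym}(B)=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$ and $J=\operatorname{diag}(I_{n_1},-I_{n_2})$. Define
$$Z_t=\frac1{\sqrt2}\begin{pmatrix}V_t\\W_t\end{pmatrix},\qquad Y_t=Z_tZ_t^T,\qquad M_t=Z_t^TZ_t,\qquad D_t=Z_t^TJZ_t .$$
Thus $2D_t=V_t^TV_t-W_t^TW_t$.

Write $\hat X=\operatorname{sym}(X)=X_+-X_-$ for the decomposition into positive and negative parts, so that $X_-=JX_+J$. With $\Delta_t=\operatorname{sym}(R_t-E_t)$, the iteration becomes
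$$Z_{t+1}=(I+\mu G_t)Z_t,\qquad G_t=\operatorname{sym}(R_t)=\hat X+\Delta_t-Y_t+JY_tJ .$$

Let $\Pi$ be the orthogonal projection onto the range of $X_+$, which is the column span of $\binom PQ$, and let $\Pi^\perp=I-\Pi$. Let $\Pi_F$ project onto the top $r$ eigenvectors of $F=\operatorname{sym}(\mathcal A^*\mathcal A(X))$.

We use the initialization only through the following condition:
$$\|Z_0\|^2\le b\alpha^2,\quad\text{and (A) or (B) holds.}\tag{6}$$

- (A) $\sigma_r(\Pi_FZ_0)\ge\alpha/b$ and $\alpha\le(20\omega)^{-18\kappa}$, where $\omega=\|Z_0\|/\sigma_r(\Pi_FZ_0)$.
- (B) $k\ge n$ and $\sigma_n(Z_0)\ge\alpha/b$.

The RIP, the smallness of (5), and (6) are assumed in all lemmas below.

### 5.3 Decomposition into signal and nuisance term

Let $\tau_t$ be the Frobenius distance from $Z_t$ to the matrices of rank at most $r$. The first lemma is proved in Appendix A.

**Lemma 5.1.** For all $t$ we have $\|E_t\|_F\le2e_t+3\tau_t^2$ and $\|R_t\|\le2e_t$. If $\|Z_t\|\le2$, $\tau_t\le1$ and $e_t\le2\|X\|_F$, then $\|\Delta_t\|\le\eta$ and
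$$\mathcal L_t-\mathcal L_{t+1}\ge\tfrac\mu2g_t^2,\qquad\|D_{t+1}-D_t\|\le\mu(\mathcal L_t-\mathcal L_{t+1}).\tag{7}$$

The first inequality in (7) gives $\mu g_t^2\le2e_t(e_t-e_{t+1})$. Hence, for $a>0$,
$$g_t\ge a\,e_t\quad\Longrightarrow\quad\mu g_t\le2(e_t-e_{t+1})/a.\tag{8}$$

To separate signal from nuisance we use the indefinite form
$$S_t=Z_t^T(\Pi-\Pi^\perp)Z_t ,$$
in the spirit of the invariant cones of hyperbolic dynamics. Its $r$-th largest eigenvalue $s_t$ measures the signal, since $\sigma_r(\Pi Z_t)^2\ge s_t$.

Its negative part controls the nuisance term. Let $O_\perp$ be an orthonormal basis of $\ker(\Pi Z_t)$, and let $O$ be one of the orthogonal complement, which has dimension at most $r$. On the kernel, $|Z_tw|^2=-w^TS_tw$. So for $\nu\ge0$,
$$S_t\succeq-\nu I\quad\Longrightarrow\quad\tau_t^2\le\|Z_tO_\perp\|_F^2\le n\nu.\tag{9}$$

### 5.4 Four-phase analysis

#### 5.4.1 Analysis of Phase 1

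The first phase only has to produce $r$ positive eigenvalues of $S_t$. The proof is in Appendix B.

**Lemma 5.2.** There is $t_1\le\ell/(\mu\sigma)$ with $s_{t_1}\ge\alpha^3$.

#### 5.4.2 Analysis of Phase 2

The next three lemmas are proved in Appendix C. The first is the only place where we need approximate balance.

**Lemma 5.3.** If $\|\Delta_s\|\le\eta$ and $\|D_s\|\le\lambda/4$ for all $s<t$, then
$$Y_t\preceq X_++2\lambda I.\tag{10}$$

In particular, (10) gives $\|Z_t\|^2\le2$ and $\|\Pi^\perp Z_t\|^2\le2\lambda$. It also makes the two parts of $S_t$ grow at very different rates.

**Lemma 5.4.** Assume (10) and $\|\Delta_t\|\le\eta$.

- If $S_t\succeq-\nu I$ with $\nu\ge0$, then $S_{t+1}\succeq-(1+5\mu\lambda)\nu I$.
- If $s_t>0$, then $s_{t+1}\ge(1+\mu\sigma/2)\min\{s_t,\sigma/8\}$.

**Lemma 5.5.** For all $t\le T$, inequality (10) holds, and
$$S_t\succeq-b^2\alpha^2I,\qquad\|D_t\|\le\lambda/4,\qquad e_t\le2\|X\|_F,\qquad\|\Delta_t\|\le\eta .$$
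Moreover, $s_t\ge\sigma/8$ for $14\ell/(\mu\sigma)\le t\le T$.

#### 5.4.3 Analysis of Phase 3

Once the signal is large, the loss decays linearly down to the level of the nuisance term. See Appendix C.4.

**Lemma 5.6.** We have $e_T\le\rho^2$. There is also an $r\times r$ matrix $\Gamma_*$ such that, with $O$ taken at time $T$, the factors
$$V_*=P\Gamma_*O^T,\qquad W_*=Q\Sigma\Gamma_*^{-T}O^T$$
satisfy $|(V_T,W_T)-(V_*,W_*)|\le\rho$. Here $V_*W_*^T=X$, $\|\Gamma_*\|\le2$, and $\sigma_r(V_*),\sigma_r(W_*)\ge\sqrt\sigma/4$.

#### 5.4.4 Analysis of Phase 4

Let $h_t=(V_t-V_*,W_t-W_*)$, and let $T'\in(T,\infty]$ be the first time after $T$ at which $|h_t|>2\rho$.

For $T\le t<T'$ we have $\|Z_t\|\le2$ and $\tau_t^2\le2\rho^2$. By Lemma 5.1 and induction, (7) holds at these times, and
$$e_t\le\rho^2,\qquad\|E_t\|_F\le8\rho^2\le\alpha^{2-\theta}.\tag{11}$$

It remains to bound $T'$ from below. Put $a_t=-\langle\nabla\mathcal L(V_t,W_t),h_t\rangle$. Then $|h_{t+1}|^2=|h_t|^2+2\mu a_t+\mu^2g_t^2$, and the last terms sum to at most $2\mu\mathcal L_T\le\rho^2$. Therefore
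$$T'<\infty\quad\Longrightarrow\quad\mu\sum_{T\le t<T'}a_t>\rho^2.\tag{12}$$

The next three lemmas, proved in Appendix D, control this sum.

**Lemma 5.7.** For $T\le t<T'$,
$$\|R_tQ\|_F+\|P^TR_t\|_F\le C\sqrt\kappa\,(g_t+\rho e_t),\qquad a_t\le C\sqrt\kappa\,\rho^2(g_t+\rho e_t).$$

**Lemma 5.8.** There are $\gamma\in(0,1)$ and $C_0,\rho_0>0$, depending only on $\mathcal A,X,k$, such that if $\rho\le\rho_0$, then for $T\le t<T'$,
$$\mathcal L_t^{1-\gamma}\le C_0g_t,\qquad\mathcal L_t\le C_0\rho g_t,\qquad a_t\le C_0\rho^{1+\gamma}g_t .$$

**Lemma 5.9.** Assume (B), and (4) with $\beta\ge1/b$. Then $g_t\ge\alpha e_t/b^3$ for $T\le t<T'$.

Appendix E combines these lemmas to prove Theorems 3.3 and 3.4. Theorem 3.5 is proved in Appendix F.

## A Proof of Lemma 5.1

By polarization,
$$|\langle(\mathcal A^*\mathcal A-I)B,B'\rangle|\le\delta\|B\|_F\|B'\|_F$$
when the ranks of $B$ and $B'$ sum to at most $2r+1$. If both ranks are at most $2r$, the bound holds with $2\delta$: split each matrix into two orthogonal pieces of rank at most $r$.

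Decomposing an arbitrary $B$ into rank-one terms gives
$$|\mathcal A(B)|\le\sqrt{1+\delta}\,\|B\|_*,\qquad\|(\mathcal A^*\mathcal A-I)B\|\le\delta\|B\|_* .$$
By duality, $\|\mathcal A^*(z)\|\le2|z|$. Hence $\|R\|\le2e$.

Let $\Omega$ project onto the top $r$ right singular vectors of $Z$. Write $E=E'-E''$ with $E'=X-V\Omega W^T$ and $E''=V(I-\Omega)W^T$. Then $\operatorname{rank}E'\le2r$ and $\|E''\|_*\le\tau^2$. The RIP yields $\|E'\|_F\le2(e+\tau^2)$. Therefore $\|E\|_F\le2e+3\tau^2$ and $\|\Delta\|\le\delta(2e+3\tau^2)$. Under the additional hypotheses, $\|\Delta\|\le\eta$ and $\|R\|\le10$.

Let $\dot V=\mu RW$, $\dot W=\mu R^TV$ and $B=\dot VW_{t+1}^T+V_t\dot W^T$. Then
$$\mathcal L_{t+1}=\mathcal L_t-\mu g_t^2-\langle R,\dot V\dot W^T\rangle+\tfrac12|\mathcal A(B)|^2.\tag{13}$$
Since $\|I+\mu G\|\le2$, each of $V_t$ and $W_{t+1}$ is the sum of a matrix of rank at most $r$ with bounded spectral norm and a matrix with bounded Frobenius norm. Apply the RIP to the first parts and the nuclear norm bound to the second parts. This gives $|\mathcal A(B)|\le C\mu g_t$. So the last two terms of (13) are $O(\mu^2g_t^2)$, which proves the first part of (7).

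Finally, $GJ+JG=0$ implies
$$D_{t+1}-D_t=\mu^2(GZ)^TJ(GZ).\tag{14}$$
Since $\|GZ\|_F^2=g_t^2/2$, the second part of (7) follows. ∎

## B Analysis of the spectral phase (proof of Lemma 5.2)

Under (B), test $S_0$ on the minimum-norm preimages under $Z_0$ of the vectors in the range of $\Pi$. This gives $s_0\ge\sigma_n(Z_0)^2\ge\alpha^3$, so we may take $t_1=0$.

Under (A), we compare with the power method, as in [16]. Let $t_1=\lceil2\ln(20\omega)/(\mu\sigma)\rceil$. Then $t_1\le\ell/(\mu\sigma)$ and $e^{6\mu t_1}\le(20\omega)^{18\kappa}\le1/\alpha$.

We have $\|F-\hat X\|\le\sigma/100$ and $\|G_t-F\|\le2\|Z_t\|_F^2$. Since $\|Z_0\|_F\le b\alpha$, induction gives $\|Z_t\|_F\le e^{2\mu t}b\alpha\le1/2$ and $\|G_t\|\le2$ for $t\le t_1$. Thus
$$\|Z_{t_1}-(I+\mu F)^{t_1}Z_0\|\le\sum_{t<t_1}e^{2\mu(t_1-t-1)}\,2\mu\,e^{6\mu t}(b\alpha)^3\le b^3\alpha^2\le\frac{\alpha}{20b}.$$

The top $r$ eigenvalues of $F$ are at least $0.99\sigma$, and the others lie in $[-1.01,0.01\sigma]$. The Davis–Kahan theorem gives $\|\Pi^\perp\Pi_F\|\le1/20$.

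Let $w$ be a unit vector in the row space of $\Pi_FZ_0$, and put $v=\Pi_F(I+\mu F)^{t_1}Z_0w$. Then $|v|\ge\alpha/b$. The remaining component of $(I+\mu F)^{t_1}Z_0w$ has norm at most $\omega e^{-\mu\sigma t_1/2}|v|\le|v|/20$. So $u=Z_{t_1}w$ satisfies $|u-v|\le|v|/10$, and
$$w^TS_{t_1}w=|u|^2-2|\Pi^\perp u|^2\ge(0.9^2-2\cdot0.15^2)|v|^2\ge\alpha^3 .$$
The row space has dimension $r$, so $s_{t_1}\ge\alpha^3$. ∎

## C Proofs for Phases 2 and 3

### C.1 Proof of Lemma 5.3

Set $U^\circ=X_++\lambda I$ and $K=X_++X_-+2\lambda I$. These matrices commute, and $2\lambda I\preceq K\preceq2I$. We compare $Y_t$ with $U_t=U^\circ+\Xi_t$, where $\Xi_0=0$ and
$$\Xi_{t+1}=(I-\mu K)\Xi_t(I-\mu K)+\mu(\Delta_tU^\circ+U^\circ\Delta_t).$$

**Bounding $\Xi_t$.** For a unit vector $x$, let $x_s=(I-\mu K)^sx$. Unrolling the recursion and applying Cauchy–Schwarz gives
$$|x^T\Xi_tx|\le2\eta\mu\sum_{s\ge0}|x_s||Kx_s|\le2\eta\Big(\mu\sum_s\frac{|x_s|^2}{1+\mu s}\Big)^{1/2}\Big(\mu\sum_s(1+\mu s)|Kx_s|^2\Big)^{1/2}.$$
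The first bracket is at most $C\ln(1/\lambda)$, because $|x_s|^2\le e^{-4\lambda\mu s}$. Diagonalizing $K$ bounds the second by
$$\max_{0<a\le2}\ \mu\sum_s(1+\mu s)a^2e^{-2\mu as}\le C .$$
By (5), $\|\Xi_t\|\le\lambda/100$. It therefore suffices to show that $N_t=U_t-Y_t\succeq0$. This holds at $t=0$ by (6).

**Induction step.** Assume $N=N_t\succeq0$. Put $H=\hat X+\Delta$ and $B=H-U-Y$. We have the identities
$$BN+NB=(HU+UH-2U^2)-(HY+YH-2Y^2),$$
$$GY+YG=HY+YH-2Y^2+JZDZ^T+ZDZ^TJ,$$
as well as $2U^\circ-\hat X=K$ and $(\hat X-U^\circ)U^\circ=-\lambda(K-\lambda I)$. Together they give
$$\begin{aligned}N_{t+1}-(I+\mu B)N(I+\mu B)={}&\mu\big[2\lambda(K-\lambda I)+2\Xi^2-\Delta\Xi-\Xi\Delta-JZDZ^T-ZDZ^TJ\big]\\&+\mu^2\big[K\Xi K-GYG-BNB\big].\end{aligned}$$

In the first bracket, $2\lambda(K-\lambda I)\succeq\lambda K$ and $\Delta\Xi+\Xi\Delta\preceq\lambda K/100$. Also,
$$JZDZ^T+ZDZ^TJ\preceq\|D\|(Y+JYJ)\preceq\lambda K/2 .$$

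For the second bracket, note that $0\preceq Y\preceq U\preceq K=JKJ$. Hence each of $\hat X,\Delta,U,Y,JYJ,K$ has square at most $2K$. It follows that $G^2,B^2\preceq CK$, so the second bracket is at least $-CK$.

The right-hand side is thus at least $\mu(0.49\lambda-C\mu)K\succeq0$, and $N_{t+1}\succeq0$. ∎

### C.2 Proof of Lemma 5.4

Let $H=G+Y=\hat X+\Delta+JYJ$ and $\Theta=I+\mu H(I-\mu Y)^{-1}$. Since $(I-\mu Y)Z=Z(I-\mu M)$, we have
$$Z_{t+1}=\Theta Z(I-\mu M).$$
Because $H$ is symmetric, its off-diagonal blocks cancel to first order:
$$\Theta^T(\Pi-\Pi^\perp)\Theta\succeq\Pi-\Pi^\perp+2\mu\Pi H\Pi-2\mu\Pi^\perp H\Pi^\perp-C\mu^2I .$$
Here $\Pi H\Pi\succeq(\sigma-\eta)\Pi$. By (10), $\hat X+JYJ\preceq X_++2\lambda I$, so $\Pi^\perp H\Pi^\perp\preceq(2\lambda+\eta)\Pi^\perp$. The right-hand side is therefore at least $(1+\mu\sigma)\Pi-(1+5\mu\lambda)\Pi^\perp$. Consequently,
$$S_{t+1}\succeq q\,(I-\mu M)S_t(I-\mu M)\qquad\text{for every }q\in[1+5\mu\lambda,\ 1+\mu\sigma].$$
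The smallest $q$ gives the first claim, since $\|I-\mu M\|\le1$.

For the second claim take the largest $q$. Since $\|M-S_t\|=2\|\Pi^\perp Z\|^2\le4\lambda$, we can write $I-\mu M=(I-\mu S_t)B$ with $\sigma_{\min}(B)\ge1-5\mu\lambda$. The map $s\mapsto s(1-\mu s)^2$ increases on $[-2,2]$. By the Courant–Fischer theorem,
$$s_{t+1}\ge(1+\mu\sigma)(1-5\mu\lambda)^2s_t(1-\mu s_t)^2\ge(1+\mu\sigma/2)\min\{s_t,\sigma/8\}.\qquad∎$$

### C.3 Proof of Lemma 5.5

We prove (10) and the following bounds by induction:
$$S_t\succeq-e^{5\mu\lambda t}b\alpha^2I,\qquad\|D_t\|\le\lambda/4,\qquad e_t\le2\|X\|_F .$$
At $t=0$ they follow from (6), which also gives $\|D_0\|\le\lambda/8$.

Suppose they hold up to time $t<T$. By (9), $\tau_s^2\le b^3\alpha^2\le1$ for $s\le t$. Lemma 5.1 then gives $\|\Delta_s\|\le\eta$ and (7) for $s\le t$. Together with Lemmas 5.3 and 5.4, this proves every claim at time $t+1$ except the bound on $D_{t+1}$.

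We estimate $D_{t+1}-D_0$ in two ways. First, by (7), its norm is at most $\mu\mathcal L_0\le2\mu\|X\|_F^2$.

Second, at each time $s\le t$ let $N=X_++2\lambda I-Y$. Then $0\preceq N\preceq2I$ and $G=N-JNJ+\Delta$. Hence
$$G^2\preceq6N+6JNJ+3\eta^2I\preceq6G+12X_-+C\lambda I .$$
We also have $Z^TX_-Z\preceq2\lambda I$ and $2\mu Z_s^TG_sZ_s\preceq M_{s+1}-M_s$. By (14),
$$\pm(D_{t+1}-D_0)\preceq\mu^2\sum_{s\le t}Z_s^TG_s^2Z_s\preceq3\mu M_{t+1}+C\mu^2\lambda T\,I\preceq C\mu\ell\,I .$$
By (5), the smaller of the two bounds is at most $\lambda/8$. This closes the induction.

Finally, $1+\mu\sigma/2\ge e^{\mu\sigma/4}$. By Lemmas 5.2 and 5.4, $s_t\ge\sigma/8$ from time $t_1+\lceil12\ell/(\mu\sigma)\rceil$ until time $T$. ∎

### C.4 Proof of Lemma 5.6

Let $14\ell/(\mu\sigma)\le t\le T$. Put $V'=VO$, $W'=WO$ and $\nu=b^3\alpha^2$. By Lemma 5.5, there is an $r\times r$ matrix $\Gamma$ with
$$\sigma_r(\Gamma)^2\ge\sigma/8,\qquad\|V'-P\Gamma\|\le2\sqrt\lambda,\qquad\|W'-Q\Gamma\|\le2\sqrt\lambda .$$
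Hence $\sigma_r(P^TV')$ and $\sigma_r(W')$ are at least $\sqrt\sigma/3$. If $\Pi_V,\Pi_W$ project onto the column spans of $V',W'$, then also $\|(I-\Pi_W)Q\|\le1/4$.

**Decay of the loss.** Write $E=E'-E''$ with $E'=X-V'W'^T$. By (9), $\|E''\|_*\le\nu$. Consider the orthogonal projection
$$\mathcal P(B)=B-(I-\Pi_V)B(I-\Pi_W),$$
whose values have rank at most $2r$. Since
$$E'-\mathcal P(E')=(I-\Pi_V)E'\,QQ^T(I-\Pi_W),$$
we have $\|\mathcal P(E')\|_F\ge\frac34\|E'\|_F$. The RIP bounds of Appendix A now give
$$\|\mathcal P(R)\|_F\ge(\tfrac34-2\delta)\|E'\|_F-2\nu\ge e/4-3\nu .$$
Furthermore,
$$g^2\ge\|RW'\|_F^2+\|R^TV'\|_F^2\ge\frac\sigma{16}\|\mathcal P(R)\|_F^2 .$$
So if $e_t\ge24\nu$, then (7) implies $e_{t+1}\le e^{-\mu\sigma/2048}e_t$. At least $6144\ell/(\mu\sigma)$ steps are available, and $e_t$ is nonincreasing. Thus
$$e_T\le\max\{24\nu,\ 2\sqrt r\,\alpha^3\}=24\nu\le\rho^2 .$$
By the RIP, $\|E'\|_F\le50\nu$ at time $T$.

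**An exact factorization.** Take $\Gamma_*=P^TV'$. Then
$$(V'-P\Gamma_*)W'^T=-(I-PP^T)E',\qquad\Gamma_*(Q\Sigma\Gamma_*^{-T}-W')^T=P^TE' .$$
Together with (9), these identities bound the squared distance to $(V_*,W_*)$ by $2\nu+18\kappa(50\nu)^2\le\rho^2$. The singular value bounds follow from those for $V'$ and $W'$. ∎

## D Proofs for Phase 4

### D.1 Proof of Lemma 5.7

Write $h=(H_V,H_W)$. Since $\|R\|\le2e$,
$$\tfrac{\sqrt\sigma}4\|RQ\|_F\le\|RW_*\|_F\le\|RW\|_F+\|R\|\|H_W\|_F\le g+4\rho e .$$
The same bound holds for $P^TR$. This proves the first claim.

Let $\Lambda=H_VW_*^T+V_*H_W^T$. Then $-E=\Lambda+H_VH_W^T$, so $\|\Lambda\|_F\le10\rho^2$ by (11). Moreover, $H_VW^T+VH_W^T=-2E-\Lambda$. Therefore
$$a_t=\langle R,\,H_VW^T+VH_W^T\rangle=-2e^2-\langle R,\Lambda\rangle .$$
Since $(I-PP^T)\Lambda(I-QQ^T)=0$, we have $|\langle R,\Lambda\rangle|\le(\|RQ\|_F+\|P^TR\|_F)\|\Lambda\|_F$. The second claim follows. ∎

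### D.2 Proof of Lemma 5.8

Let $f\ge0$ be a polynomial with $f(0)=0$. We use three classical facts [1, 2].

- **Łojasiewicz inequality.** Near $0$, we have $f^{1-\gamma}=O(|\nabla f|)$ for some $\gamma\in(0,1)$.
- **Curve selection.** If a semialgebraic set accumulates at $0$, there is a nonconstant analytic arc $h(s)$ with $h(0)=0$ that lies in the set for small $s>0$.
- **Power bound.** A semialgebraic function of $s>0$ that tends to $0$ as $s\to0$ is $O(s^\gamma)$ for some $\gamma>0$.

We first show that $f(h)\le2|h||\nabla f(h)|$ near $0$, which is the Bochnak–Łojasiewicz inequality. Otherwise it fails along an arc. Let $f(h(s))$ and $h(s)$ vanish to orders $p$ and $q$. Then $p\ge q$, and
$$|h||\nabla f|\ge|h|\,(f\circ h)'/|h'|=(p/q+o(1))f,$$
a contradiction.

Next, fix $a>0$. The set $\{h:\langle h,\nabla f\rangle<-a|h||\nabla f|\}$ does not accumulate at $0$. Indeed, along an arc in this set we have $h'/|h'|-h/|h|\to0$. This forces $(f\circ h)'<0$ for small $s>0$, which contradicts $f\ge0=f(0)$. So the semialgebraic function
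$$s\mapsto\sup\Big(\{0\}\cup\Big\{-\frac{\langle h,\nabla f\rangle}{|h||\nabla f|}:\ |h|\le s,\ \nabla f(h)\ne0\Big\}\Big)$$
tends to $0$. After decreasing $\gamma$, we obtain $-\langle h,\nabla f\rangle\le O(|h|^{1+\gamma})|\nabla f|$ near $0$.

The point $(V_*,W_*)$ depends on the trajectory, so we must check that the constants are uniform. Apply the three inequalities to the fixed polynomial
$$f(h)=\mathcal L\big(([P,0],[Q\Sigma,0])+h\big).$$
Let $B=\operatorname{diag}(\Gamma_*,I)[O,O_\perp]^T$ and $\Psi(V,W)=(VB,WB^{-T})$. The linear map $\Psi$ preserves $\mathcal L$ and sends $([P,0],[Q\Sigma,0])$ to $(V_*,W_*)$. Both $\Psi$ and $\Psi^{-1}$ have norm at most $4\sqrt\kappa$.

At $h=\Psi^{-1}h_t$ we have $f=\mathcal L_t$, $\nabla f=\Psi^T\nabla\mathcal L(V_t,W_t)$ and $-\langle h,\nabla f\rangle=a_t$. The three inequalities therefore transfer, with constants depending only on $f$ and $\kappa$. ∎

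### D.3 Proof of Lemma 5.9

Write $Z_T=\Phi Z_0$, where $\Phi$ is the product of the matrices $I+\mu G_t$. For $t\le T$, Lemma 5.5 and (9) give $\|Z_t\|_F^2\le3r$. Since $j\ge8r/\lambda$,
$$\sum_{i\le j}\sigma_i(G_t)\le2\|E_t\|_*+j\eta\le8r+j\lambda\le2j\lambda .$$
The product of the $j$ largest singular values is submultiplicative, and $\sigma_i((I+\mu G)^{-1})\le e^{2\mu\sigma_i(G)}$. Hence $\sigma_j(\Phi^{-1})\le e^{4\mu\lambda T}\le b$. By (B),
$$\sigma_{n-j+1}(Z_T)\ge s:=\alpha/b^2 .$$

The span of the top $n-j+1$ left singular vectors of $Z_T$ meets $\{0\}\times\mathbb R^{n_2}$ in dimension at least $n_2-j+1$. For $u$ in this intersection, let $w$ be its minimum-norm preimage under $Z_T$. Then
$$w^TD_Tw=u^TJu=-|u|^2\le-s^2|w|^2 .$$
By (7), $\|D_t-D_T\|\le\rho^4\le s^2/2$ for $T\le t<T'$. Thus $|W_tw|^2\ge-2w^TD_tw\ge s^2|w|^2$, and so $\sigma_{n_2-j+1}(W_t)\ge s$.

Applying (4) with $z=\mathcal A(E_t)$, we conclude that
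$$g_t\ge\|R_tW_t\|\ge\sigma_j(R_t)\,\sigma_{n_2-j+1}(W_t)\ge\beta e_ts\ge\alpha e_t/b^3.\qquad∎$$

## E Proofs of Theorems 3.3 and 3.4

**The initialization.** A standard Gaussian $n\times k$ matrix has norm at most $3\sqrt{n+k}$, except with probability $2e^{-c(n+k)}$. For $p\le k$, a standard Gaussian $p\times k$ matrix satisfies $\sigma_p\ge\varepsilon(\sqrt k-\sqrt{p-1})$, except with probability $(C\varepsilon)^{k-p+1}+e^{-ck}$ [14, Theorem 1.1].

The projection $\Pi_F$ does not depend on $Z_0$. Taking $p=r$ and using (2) gives (6) with (A). Taking $p=n$ gives (6) with (B).

All sums below run over $T\le t<T'$.

**Theorem 3.3(a).** Suppose $\mu(T'-T)\le\alpha^{\theta-3}$. By (7) and Cauchy–Schwarz, $\mu\sum g_t\le\alpha^{-3/2}\rho^2$. By (11), $\mu\sum\rho e_t\le\alpha^{\theta-3}\rho^3$. Lemma 5.7 gives
$$\mu\sum a_t\le C\sqrt\kappa\,\rho^2\,(b^4\alpha^{1/2}+b^{-94})<\rho^2,$$
which contradicts (12). The claim now follows from (11).

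**Theorem 3.3(b).** Take the geometric mean of the first two inequalities of Lemma 5.8, with weights $\gamma/2$ and $1-\gamma/2$. This gives
$$\mathcal L_t^{1-\gamma^2/2}\le C_0\rho^{1-\gamma/2}g_t .$$
Terms with $\mathcal L_t=0$ have $g_t=0$ and can be omitted. By (7), the concavity of $x\mapsto x^{\gamma^2/2}$, and $\mathcal L_T\le1$,
$$\mu\sum g_t\le2C_0\rho^{1-\gamma/2}\sum\frac{\mathcal L_t-\mathcal L_{t+1}}{\mathcal L_t^{1-\gamma^2/2}}\le\frac{4C_0}{\gamma^2}\rho^{1-\gamma/2}.$$
The third inequality of Lemma 5.8 then yields
$$\mu\sum a_t\le4C_0^2\gamma^{-2}\rho^{2+\gamma/2}.$$
Since $\rho\le\sqrt\alpha$, this is less than $\rho^2$ once $\alpha\le\alpha_0(\mathcal A,X,k)$. By (12), $T'=\infty$, so (11) holds for all $t\ge T$.

The trajectory has finite length, so it converges. Since $g_t\to0$, Lemma 5.8 gives $\mathcal L_t\to0$. ∎

**Theorem 3.4.** The assumption on $\alpha$ implies $\beta\ge1/b$. By Lemma 5.9 and (8),
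$$\mu\sum g_t\le2b^7\alpha,\qquad\mu\sum e_t\le2b^{10}.$$
Lemma 5.7 gives $\mu\sum a_t\le C\sqrt\kappa\,b^{12}\alpha\rho^2<\rho^2$. So $T'=\infty$, and the trajectory has finite length. By (7) and Lemma 5.9, $\mathcal L_{t+1}\le(1-\mu\alpha^2b^{-6})\mathcal L_t$, which implies the stated rate.

Now let $\mathcal A$ be Gaussian. The RIP of order $2r+1$ holds with probability $1-Ce^{-cn}$ when $m\ge Crn/\delta^2$ [3]. On this event, $\|\mathcal A^*(z)\|\le2|z|$ for all $z$.

If (4) fails, there are a unit vector $z$ and matrices $B_1,B_2$, each with $j$ columns and norm at most $2$, such that $\|\mathcal A^*(z)-B_1B_2^T\|\le\beta$. Round $z,B_1,B_2$ to $\beta$-nets, using the spectral norm for the matrices. The rounded triple satisfies the same inequality with $7\beta$, and there are at most $(5/\beta)^{m+nj}$ such triples.

For a fixed triple, the entries of $\mathcal A^*(z)$ are independent $\mathcal N(0,1/m)$. So the inequality has probability at most $(6\beta\sqrt m)^{n_1n_2}$. Since $nj\le m\le n_1n_2/4$, the union bound is at most
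$$(180\beta m)^{n_1n_2/2}\le e^{-n_1n_2/2}.\qquad∎$$

## F Lower bounds

### F.1 Proof of Theorem 3.5

Fix $\theta=1/10$ and $\mu\le c$. We choose, in this order, a large integer $N\ge4/\delta$ and small numbers $\zeta$, $\alpha$, $\xi$. Only $\alpha$ and $\xi$ may depend on $\mu$. Constants in $O(\cdot)$ may depend on $N$, and $o(\cdot)$ refers to $\alpha\to0$.

**The operator.** Let $k=2N+1$, $n_1=k+1$, $n_2=k+2$ and $a=\alpha^2/2$. Consider the affine family
$$B(x,y)=\begin{pmatrix}1&0&0&\xi y&0\\0&xI_N&0&0&0\\0&0&yI_N&0&0\\\xi x&0&0&\xi^2a(x+y)&\xi^2\zeta ay\end{pmatrix},\qquad X=B(0,0).$$
Let $\mathcal K=\{B(x,y)-X\}$, and choose $\mathcal A$ so that $\mathcal A^*\mathcal A$ is the orthogonal projection onto $\mathcal K^\perp$.

For $\xi=0$, every $K\in\mathcal K$ satisfies $\|K\|^2\le\|K\|_F^2/N$. So for all small $\xi\ge0$, the RIP of order $3$ holds with constant $4/N$.

Let $B_t=B(x_t,y_t)$ be the member of the family closest to $V_tW_t^T$. Then
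$$R_t=B_t-V_tW_t^T,\qquad e_t=\|R_t\|_F\ge\sigma_{k+1}(B_t).$$

On $[a/2,2]^2$ and for small $\xi$, the value $\sigma_{k+1}(B)$ is simple. It is the smaller singular value of the $2\times3$ block left after removing $xI_N$ and $yI_N$. The larger singular value of that block is analytic and equals $1$ at $\xi=0$. By the Cauchy–Binet formula, as $\xi\to0$,
$$\xi^{-4}\sigma_{k+1}(B(x,y))^2\ \longrightarrow\ \phi(x,y):=\big((x-a)(y-a)-a^2\big)^2+\zeta^2a^2y^2\tag{15}$$
in $C^1([a/2,2]^2)$.

The function $\phi$ has no critical point with $x,y>a$. Indeed, $\partial_x\phi=0$ forces the first square to vanish, and then $\partial_y\phi>0$.

We work on the event that $V_0/\alpha$ and $W_0/\alpha$ are within Frobenius distance $\zeta$ of $\binom{I_k}0$. Its probability $p_0>0$ does not depend on $\alpha$ or $\mu$. On this event, (6) holds for small $\alpha$ and $\xi$. So Section 5 applies and gives the bound at time $T$.

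**Step 1: the iterates reach the valley of $\phi$.** First let $\xi=0$. Denote the first rows of $V,W$ by $v,w$, and the remaining rows by $\bar V,\bar W$. Then
$$\bar V_{t+1}=\bar V(I-\mu W^TW)+O(\mu\|\bar V\|\|\bar W\|^2),$$
and symmetrically for $\bar W$. Hence $\bar V,\bar W=O(\alpha)$ up to time $T$.

Let $p=(v+w)/2$, $q=(v-w)/2$ and $d=1-|p|^2+|q|^2$. Up to errors $O(\mu\alpha^2(|p|+|q|))$,
$$p_{t+1}=(1+\mu d)p,\qquad q_{t+1}=(1-\mu d)q .$$
By (10), $-2\lambda\le d\le2$, so $|q_t|=O(b\alpha)$ for $t\le T$. Since $s_0\ge\alpha^2/2$, Lemma 5.4 gives $|p_t|^2\ge s_t\ge\alpha^2/2$. The direction of $p_t$ therefore changes by $O(b\alpha^2\ell)=o(\alpha)$ in total.

Let $u=p_0/|p_0|$, which is within $O(\zeta)$ of the first coordinate vector. Both $v$ and $w$ equal $|p|u+O(b\alpha)$, so
$$\bar V_{t+1}=\bar V(I-\mu|p|^2u^Tu)+O(\mu b\alpha^2).$$
Since $\bar V_0u^T=O(\zeta\alpha)$, we obtain $\bar V_T=\bar V_0+O(\zeta\alpha)$. The same holds for $\bar W_T$. Also, $v_T$ and $w_T$ equal $u+o(1)$, because $v_Tw_T^T=1+o(1)$.

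During the next $\lfloor1/(\mu\alpha)\rfloor$ steps, which precede $T'$, inequality (7) shows that the iterates move by at most $\alpha^{-1/2}\rho^2=o(\alpha)$. It also shows that $g_{T_1}^2\le2\alpha\rho^4$ at some time $T_1$ in this period. By Lemma 5.7, the first row and column of $R_{T_1}$ are $o(\alpha^2)$. The rest of $R_{T_1}$ is $O(\zeta\alpha^2)$, by the estimates on $\bar V$ and $\bar W$. So at time $T_1$,
$$e=O(\zeta\alpha^2),\qquad x,y=2a+O(\zeta\alpha^2),\qquad\sigma_k(V),\sigma_k(W)>\tfrac34\alpha,\qquad\bar V,\bar W=O(\alpha).$$
By continuity over finitely many steps, these bounds also hold for small $\xi>0$. We now fix such a $\xi$.

Assume, for a contradiction, that $\|E_t\|_F\le1$ for all $t\ge T$. Then $x_t,y_t\le1$. Also,
$$\|V\|^4\le\|VW^T\|^2+2\|D\|\|V\|^2,$$
and likewise for $W$. So $\|D_t\|\le1/2$ implies $\|V_t\|,\|W_t\|\le2$. Since $\mathcal A$ has operator norm one, (13) and (14) then give (7), which in turn keeps $\|D_t\|\le1/2$. By induction, the iterates are bounded and (7) holds for all $t\ge T$.

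**Step 2: the loss drops to the floor of the valley.** While the path length since $T_1$ is at most $\sqrt\zeta\alpha$, we have $\sigma_k(V),\sigma_k(W)\ge\alpha/2$ and $x,y=2a+O(\sqrt\zeta\alpha^2)$. Thus $\sigma_k(B)\ge a$, and (15) gives $\sigma_{k+1}(B)\le\xi^2a^2/16$.

Define $\Pi_V,\Pi_W,\mathcal P$ as in Appendix C.4, now from the full column spans of $V$ and $W$. Let $B'$ be the best rank-$k$ approximation of $B$, so that $\|B'-VW^T\|_F\le2e$. Writing $B'=B'B'^\dagger B'$ with the pseudoinverse, we get
$$\|(I-\Pi_V)B'(I-\Pi_W)\|_F\le4e^2/a\le e/2 .$$
Hence $\|\mathcal P(R)\|_F\ge e/2-\sigma_{k+1}(B)$.

As long as $e\ge\xi^2a^2/4$, it follows that $g\ge\alpha e/8$. By (8), the path length is $O(\zeta\alpha)$ and so stays below $\sqrt\zeta\alpha$. The loss therefore decays geometrically until a time $T_2$ at which $e\le\xi^2a^2/4$ and $x,y>a$.

**Step 3: the iterates cannot stop.** For $t\ge T_2$ we have $\sigma_{k+1}(B_t)\le e_t\le\xi^2a^2/4$. If $x_t,y_t\in[a,1]$, then (15) gives $\phi(x_t,y_t)\le a^4/4$. Hence $(x_t-a)(y_t-a)\ge a^2/2$, and so $x_t,y_t\ge a+a^2/2$. One step changes $x_t$ and $y_t$ by $O(\xi^2)$. By induction, $(x_t,y_t)$ remains in the compact set $[a+a^2/2,1]^2$.

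By (7), the bounded iterates have a limit point at which $RW=0$ and $R^TV=0$. There, $VW^T$ and $R$ have orthogonal row spaces and orthogonal column spaces, and $\sigma_k(VW^T)\ge a-e>e$. Thus $R$ is the last term of the singular value decomposition of $B=VW^T+R$.

The derivative of $\sigma_{k+1}(B)^2$ in a direction $K\in\mathcal K$ is therefore $2\langle R,K\rangle=0$. For small $\xi$ this contradicts (15), because $\nabla\phi$ does not vanish on the compact set. ∎

### F.2 The exponent in (3)

Let $\mathcal A$ be the identity, $n_1=n_2=k\ge3$ and $X=\operatorname{diag}(1,0,\dots,0)$. With $\bar V,\bar W$ as above,
$$\bar V_{t+1}=\bar V_t(I-\mu W_t^TW_t),\qquad\bar W_{t+1}=\bar W_t(I-\mu V_t^TV_t).$$
So $\bar V_T\bar W_T^T=\bar V_0\Gamma\bar W_0^T$ for a $k\times k$ contraction $\Gamma$. Since $\|Z_t\|_F^2\le3$ for $t\le T$, we have $\det\Gamma\ge e^{-12\mu T}\ge\alpha^C$. Hence $\sigma_3(\Gamma)\ge\alpha^{C/(k-2)}$, and
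$$\|V_TW_T^T-X\|_F\ge\sigma_{k-1}(\bar V_0/\alpha)\,\sigma_{k-1}(\bar W_0/\alpha)\,\alpha^{2+C/(k-2)} .$$
The first two factors are almost surely positive and do not depend on $\alpha$. Taking $k$ large rules out every exponent greater than $2$. ∎
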